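\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pa}{\operatorname{pa}}

\title{Orienting Every Invisible Pair in Causal Additive Models\\ with Unobserved Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal additive model with hidden variables, two observed variables form an invisible pair when an unobserved backdoor or causal path joins them. Existing methods detect such pairs but orient only some of them, and a standalone bow has been regarded as unidentifiable. We show that every pair can generically be oriented when the noise has a Gaussian component. For any graph, any continuous nonlinear mechanisms, and almost all edge strengths and intercepts, $x_j$ is an ancestor of $x_i$ exactly when the characteristic function of $(x_j,x_i)$ has no Gaussian bound in its first argument. If the noise is Gaussian and hidden variables act sublinearly on observed ones, all edges and mechanisms between observed variables are identified, with no exceptional parameters. Neither result assumes faithfulness. We give a sound and complete search method with quadratically many queries, and counterexamples that delimit the results.
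\end{abstract}

\section{INTRODUCTION}

Restrictions on the form of causal mechanisms can make the direction of an effect recoverable from observational data \citep{hoyer,peters}. In Causal Additive Models (CAMs), nonlinearity and Gaussian noise determine the whole graph, provided that every variable is measured \citep{cam}. Much less is known when confounders and mediators may be missing from the data.

\citet{maeda} introduced CAMs with unobserved variables (CAM-UV). They use independence between regression residuals to determine the relationship of two variables when no unobserved backdoor or causal path joins them. Such pairs are called visible.

\citet{pham} prove that their algorithm, CAM-UV-X, is sound and complete for visible edges, visible non-edges, and invisible pairs. It uses exponentially many tests in the worst case. Inside an invisible pair they have only sufficient conditions, which need help from further observed variables. They leave completeness for these pairs open and ask whether some resolvable bow escapes their theory. A \emph{bow} is an edge whose endpoints share a hidden parent. They count the standalone bow among the non-identifiable cases.

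Other results treat one kind of hidden variable at a time. \citet{li} obtain generic identifiability when confounding takes the form of jointly Gaussian errors and the observed mechanisms grow sublinearly. This does not cover general nonlinear confounding or hidden mediation. \citet{cai} and \citet{meier} study hidden mediators between two unconfounded variables. The latter assume identifiability and conjecture that their method is consistent for nonlinear mediators.

We settle the orientation problem, for generic parameters, when the noise contains a Gaussian component. The idea is that the noise of $x_j$ enters its non-descendants nowhere, so it can be deconvolved from their joint law with $x_j$. We prove that a nonlinear directed path out of $x_j$ destroys this property, whatever else the graph contains. Our contributions are the following.
\begin{itemize}
\item A bivariate criterion identifies \emph{all ancestor relationships} for almost all edge strengths and intercepts (Theorem~\ref{thm:anc}). The graph, the number of hidden variables, and the growth of the mechanisms are unrestricted.
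\item With Gaussian noise and sublinear hidden effects, \emph{all parent--child relationships} and their mechanisms are identified for every choice of nonzero edge strengths (Theorem~\ref{thm:par}). This includes the standalone bow. The statement fails if ``sublinear'' is relaxed to ``at most linear''.
\item A search method with $O(p^2)$ queries, for $p$ observed variables, keeps the guarantee of CAM-UV-X under its assumptions and adds the two guarantees above under ours (Theorem~\ref{thm:search}). Given a lower bound on the noise level, its ancestor step has a consistent sample version that needs no oracle.
\end{itemize}
Our assumptions and those of \citet{pham} are not nested. We restrict the noise and require continuity, while we drop causal faithfulness and residual faithfulness.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:theory} states the identifiability results. Section~\ref{sec:search} treats search, Section~\ref{sec:limits} gives counterexamples, and Section~\ref{sec:concl} concludes. The appendices contain related works and proofs.

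\section{PRELIMINARIES}\label{sec:prelim}

\subsection{The causal model}
Let $G=(V,E)$ be a finite DAG with $V=X\cup U$. The variables $X=\{x_1,\dots,x_p\}$ are observed and those in $U$ are hidden. We identify variables with their indices, and no variable counts as its own ancestor. The data are generated by
\begin{equation}\label{eq:model}
v_k=\sum_{l\in\pa(k)}\lambda_{kl}f_{kl}(v_l)+\beta_k+n_k ,\qquad k\in V,
\end{equation}
with mutually independent noises $n_k$. This is the CAM-UV model with the \emph{gains} $\lambda_{kl}$ and the \emph{intercepts} $\beta_k$ written out. A property holds for \emph{almost all parameters} if, for each fixed choice of $G$, $X$, the functions $f_{kl}$ and the noise laws, it fails only on a Lebesgue-null set of $(\lambda,\beta)\in\R^E\times\R^V$.

\begin{assumption}\label{as:mech}
Each $f_{kl}$ is continuous and nonconstant. If $v_l$ is observed, $f_{kl}$ is not affine.
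\end{assumption}

\begin{assumption}\label{as:noise}
Each noise is an independent sum $n_k=\xi_k+\epsilon_k$, where $\xi_k\sim N(0,\sigma_k^2)$ with $\sigma_k>0$, and the characteristic function of $\epsilon_k$ has no real zero.
\end{assumption}

We call $\xi_k$ the Gaussian component. Its variance may be arbitrarily small. The case $\epsilon_k=0$ is the noise model of \citet{cam} and of the simulations of \citet{pham}. Every infinitely divisible $\epsilon_k$ is allowed, for example a Laplace, gamma or Cauchy variable.

\subsection{Visible and invisible pairs}
We recall the terminology of \citet{maeda} and \citet{pham}. Let $x_i,x_j\in X'\subseteq X$. With respect to $X'$, an \emph{unobserved causal path} (UCP) is a path $x_j\to\cdots\to v_k\to x_i$ with $v_k\notin X'$. An \emph{unobserved backdoor path} (UBP) is a path $x_j\leftarrow v_l\leftarrow\cdots\leftarrow v_c\to\cdots\to v_k\to x_i$ with $v_k,v_l\notin X'$, where $v_c$ may coincide with $v_k$, $v_l$ or both.

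The pair is \emph{invisible} if a UBP or UCP joins it. Otherwise it is a \emph{visible edge} or a \emph{visible non-edge}, according to whether it is adjacent in $G$. The default is $X'=X$.

\subsection{Detachable variables}
\begin{definition}[Detachable variable]
Let $x_j\in S\subseteq X$. We call $x_j$ \emph{detachable in $S$} if the vector $x_S$ has the law of $\tilde x+\xi\ee_j$, where $\tilde x$ is some random vector, $\xi$ is an independent centered Gaussian variable with positive variance, and $\ee_j$ is the $j$th coordinate vector.
\end{definition}
Detachability depends only on the observed distribution. Write
\[
\varphi_{ji}(s,t)=\E\exp(\ii s x_j+\ii t x_i).
\]

\begin{lemma}\label{lem:easy}
Suppose that $n_j$ has a Gaussian component of variance $\sigma_j^2$, and let the mechanisms be any Borel functions. If $x_j\in S$ has no descendant in $S$, it is detachable in $S$. If $x_j$ is not an ancestor of $x_i$, $i\neq j$, then $|\varphi_{ji}(s,t)|\le e^{-\sigma_j^2s^2/2}$ for all $s,t$.
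\end{lemma}
\begin{proof}
Neither $x_j-\xi_j$ nor any other variable in $S$ involves $\xi_j$, so $\tilde x=x_S-\xi_j\ee_j$ is independent of $\xi_j$. For $S=\{x_j,x_i\}$, it follows that $\varphi_{ji}$ is $e^{-\sigma_j^2s^2/2}$ times a characteristic function.
\end{proof}

\section{IDENTIFYING CAUSAL RELATIONSHIPS IN ALL PAIRS}\label{sec:theory}
The results of this section apply equally to visible and invisible pairs. They are proved in Appendix~\ref{app:proofs}.

\subsection{Utilizing the decay of characteristic functions}
Our main result is a converse to Lemma~\ref{lem:easy}.

\begin{theorem}[ancestors]\label{thm:anc}
Under Assumptions~\ref{as:mech} and~\ref{as:noise}, for almost all parameters and all distinct $x_i,x_j\in X$, the following are equivalent:
\begin{enumerate}
\item[(a)] $x_j$ is not an ancestor of $x_i$;
\item[(b)] $x_j$ is detachable in $\{x_j,x_i\}$;
\item[(c)] there is $c>0$ such that
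\begin{equation}\label{eq:env}
|\varphi_{ji}(s,t)|\le e^{-cs^2}\qquad\text{for all }s,t\in\R.
\end{equation}
\end{enumerate}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold for all parameters.
\end{theorem}

\textbf{Example 1.} Let $x_1=n_1$ and $x_2=x_1^2+n_2$ with standard normal noise. Then
\[
|\varphi_{12}(s,t)|=(1+4t^2)^{-1/4}\exp\Big(-\frac{t^2}{2}-\frac{s^2}{2(1+4t^2)}\Big).
\]
The rate of decay in $s$ tends to zero as $t$ grows, so no $c$ satisfies Eq.~(\ref{eq:env}). Theorem~\ref{thm:anc} says that, generically, no system of confounders and mediators restores the bound.

Call a model \emph{generic} if (a)--(c) are equivalent in it for all pairs. Applying Lemma~\ref{lem:easy} to a competing model gives the following.

\begin{corollary}\label{cor:rival}
Consider a generic model, and a second model of the form~(\ref{eq:model}) with the same law of $X$. The second model may have any graph, hidden variables and Borel mechanisms, provided that the noises of its observed variables have Gaussian components. Then every ancestor relationship among $X$ in the first model holds in the second. If both models are generic, their ancestor relationships coincide.
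\end{corollary}
Thus a true causal direction can be neither reversed nor explained by confounding. This covers the standalone bow and the standalone UCP.

\begin{remark}\label{rem:anm}
The theorem and its proof remain valid if a fixed continuous function of all the parents of $v_k$ is added to each equation in~(\ref{eq:model}). So the result extends to additive noise models in which observed and hidden parents interact. The visibility theory fails for such models \citep[Remark~1]{pham}.
\end{remark}

\subsection{Utilizing the tails of the density}
To separate a direct edge from an indirect path, we restrict the strength of hidden effects. A function $f$ has \emph{linear growth} if $f(z)=O(|z|)$ and is \emph{sublinear} if $f(z)=o(|z|)$, as $|z|\to\infty$.

\begin{assumption}\label{as:sub}
Each $n_k$ is $N(0,\sigma_k^2)$ with $\sigma_k>0$, and all gains are nonzero. For each edge $u\to x$ with $u\in U$ and $x\in X$, either
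\begin{enumerate}
\item[(i)] its mechanism is bounded, or
\item[(ii)] its mechanism is sublinear, and all mechanisms on directed paths ending at $u$ have linear growth.
\end{enumerate}
\end{assumption}
The graph is still arbitrary. For instance, if hidden variables act on observed ones through sigmoids, no other mechanism needs a growth condition.

Call $S\subseteq X$ \emph{closed} if it contains the observed parents of each of its members. Let $q_S$ be the density of $x_S$, which is positive and continuous.

\begin{lemma}[tail formula]\label{lem:tail}
Let Assumptions~\ref{as:mech} and~\ref{as:sub} hold, let $S$ be closed, and suppose that $x_i\in S$ has no child in $S$. Write $q_S(t,y)$ for the density at $x_i=t$ and $x_{S\setminus\{i\}}=y$. As $t\to\pm\infty$,
\begin{align}
\frac{\log q_S(t,0)}{t^2}&\to-\frac{1}{2\sigma_i^2},\label{eq:var}\\
\frac{\sigma_i^2}{t}\log\frac{q_S(t,y)}{q_S(t,0)}&\to\sum_{j\in\pa(i)\cap X}\lambda_{ij}\big(f_{ij}(y_j)-f_{ij}(0)\big).\label{eq:mech}
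\end{align}
\end{lemma}
UBPs and UCPs contribute only $o(|t|)$ to the log-ratio, so the limit contains the direct effects alone. The next lemma finds a variable to which the formula applies.

\begin{lemma}\label{lem:child}
Let Assumptions~\ref{as:mech} and~\ref{as:sub} hold and let $S$ be closed. A variable that is detachable in $S$ has no child in $S$.
\end{lemma}

\begin{theorem}[parents]\label{thm:par}
Suppose that two models satisfy Assumptions~\ref{as:mech} and~\ref{as:sub} and induce the same law of $X$. Their hidden variables may differ. Then they have the same edges between observed variables, the same functions $\lambda_{ij}f_{ij}$ on these edges up to additive constants, and the same noise variances at the observed variables.
\end{theorem}

\textbf{Example 2.} Consider the standalone bow
\[
x_1=h_1(u)+n_1,\qquad x_2=f(x_1)+h_2(u)+n_2,
\]
with Gaussian $u,n_1,n_2$, continuous sublinear $h_1,h_2$, and any continuous nonlinear $f$. The law of $(x_1,x_2)$ determines the edge $x_1\to x_2$ and the function $f-f(0)$. This remains true after adding any number of hidden mediators that act on $x_2$ through bounded functions.

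\section{SEARCH METHODS}\label{sec:search}
A method is \emph{sound} for a relationship if everything it reports is true, and \emph{complete} if it reports every true instance.

\subsection{Limitations of the CAM-UV-X algorithm}
On Example~2, CAM-UV-X can report only that the pair is invisible. It also misses bows that are resolvable under its own assumptions, which answers the question of \citet{pham} without any restriction on the noise.

\textbf{Example 3.} Take the edges $x_2\to x_1$ and $x_3\to x_4$, and a separate hidden common parent for each of $(x_1,x_2)$, $(x_2,x_3)$ and $(x_3,x_4)$. These three pairs are invisible, and the other three are visible non-edges. CAM-UV-X learns that $x_2$ is a parent of $x_1$ or $x_3$, and that $x_3$ is a parent of $x_2$ or $x_4$. It finds no ancestor with which to run a conditional independence test, so it resolves neither alternative.

By Lemmas~1--3 of \citet{pham}, the distribution determines visibility with respect to every subset. The pair $(x_1,x_4)$ is invisible with respect to $\{x_1,x_4\}$, but becomes visible when either $x_2$ or $x_3$ is added. In any compatible graph, a path witnessing this invisibility must therefore have both $x_2$ and $x_3$ as the parents of its endpoints. It is thus a UBP with one of them at each end. Since $(x_1,x_3)$ is a visible non-edge, we obtain $x_2\to x_1$ and $x_3\to x_4$.

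\subsection{Proposed search method}
Algorithm~\ref{alg} has three independent steps. For the first, let $I(i,j)$ be the statement that
\[
x_i-G_1(X\setminus\{x_i\})\quad\text{and}\quad x_j-G_2(X\setminus\{x_i,x_j\})
\]
are independent for some additive regression functions $G_1,G_2$. As usual, a component of an additive regression function may be zero. The other two steps query the population distribution.

\begin{algorithm}[ht]
\caption{Search using Gaussian components}\label{alg}
\begin{algorithmic}[1]
\For{each pair $i<j$}\Comment{Step 1: visibility}
\State If both $I(i,j)$ and $I(j,i)$ hold, report a visible non-edge.
\State If only $I(i,j)$ holds, report a visible edge $x_j\to x_i$, and symmetrically.
\State If neither holds, report an invisible pair.
\EndFor
\For{each ordered pair $j\ne i$}\Comment{Step 2: ancestors}
\State Report $x_j$ as an ancestor of $x_i$ if Eq.~(\ref{eq:env}) fails for every $c>0$.
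\EndFor
\State $S\gets X$\Comment{Step 3: parents}
\While{$|S|>1$ and some $x_i\in S$ is detachable in $S$}
\State Evaluate the limits in Eqs.~(\ref{eq:var}) and~(\ref{eq:mech}).
\State Report $x_j\to x_i$ for each $j$ such that the second limit depends on $y_j$.
\State $S\gets S\setminus\{x_i\}$
\EndWhile
\end{algorithmic}
\end{algorithm}

Step~2 has a direct sample version. Suppose that we know a number $\sigma_0$ with $0<\sigma_0\le\sigma_j$ for all $x_j\in X$. Fix a dense sequence $(s_m,t_m)$ in $\R^2$ and a level $\alpha\in(0,1)$. Let $\hat\varphi_{ji}$ be the empirical characteristic function of $N$ independent observations. Report $x_j$ as an ancestor of $x_i$ if
\begin{equation}\label{eq:test}
\max_{m\le N}\Big(|\hat\varphi_{ji}(s_m,t_m)|-e^{-\sigma_0^2s_m^2/2}\Big)>\delta_N,
\qquad \delta_N=2\sqrt{\frac{\log(4p^2N/\alpha)}{N}}.
\end{equation}
This takes $O(p^2N^2)$ operations in total.

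\begin{theorem}\label{thm:search}
Algorithm~\ref{alg} makes $O(p^2)$ queries and has the following guarantees.
\begin{enumerate}
\item[(i)] Under Assumptions 1--3 of \citet{pham} (faithfulness, residual faithfulness, and correct residual tests), Step~1 is sound and complete for visible edges, visible non-edges, and invisible pairs.
\item[(ii)] Under our Assumptions~\ref{as:mech} and~\ref{as:noise}, Step~2 is sound for ancestor relationships for all parameters, and complete for almost all parameters.
\item[(iii)] Under our Assumptions~\ref{as:mech} and~\ref{as:sub}, Step~3 is sound and complete for parent--child relationships.
\item[(iv)] Under the assumptions of (ii), for every $N$, rule~(\ref{eq:test}) reports no false ancestor with probability at least $1-\alpha$. For almost all parameters and $\alpha=N^{-2}$, it almost surely returns exactly the true ancestor relationships for all large $N$.
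\end{enumerate}
\end{theorem}
Part (i) is the conclusion of the main theorem of \citet{pham}, obtained from their lemmas with $p(p-1)$ tests. Parts (ii)--(iv) extend soundness and completeness to the inside of invisible pairs.

\section{LIMITS OF IDENTIFIABILITY}\label{sec:limits}
We show that the null set, the sublinearity, and the noise restriction cannot simply be removed. Unless stated otherwise, noises and hidden roots are independent and standard normal.

To keep all mechanisms nonlinear, we use a continuous nonlinear map $J$ that preserves $N(0,1)$. Let $Z:(0,1)\to(0,1)$ be the continuous map that is the identity outside $[1/3,2/3]$ and has slopes $3,-3,3$ on the three thirds of that interval. It preserves Lebesgue measure. Let $J$ be its conjugate by the normal distribution function. Then $J(z)=z$ for large $|z|$.

\textbf{Example 4 (the null set in Theorem~\ref{thm:anc}).} Let
\[
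x_1=n_1,\quad u_1=x_1\cos x_1+n_3,\quad u_2=x_1\sin x_1+n_4,\quad x_2=u_1^2+u_2^2+n_2 .
\]
By rotation invariance, $(x_1,x_2)$ has the law of $(n_1,(n_1+n_3)^2+n_4^2+n_2)$. Take $n_1'\sim N(0,1/2)$. The Gaussian vectors $(n_1,n_1+n_3)$ and $(J(u)/\sqrt2+n_1',\sqrt2J(u))$ have the same law. So the same observed distribution arises from
\[
x_1=J(u)/\sqrt2+n_1',\qquad x_2=2J(u)^2+(u')^2+n_2,
\]
in which $x_1$ is not an ancestor of $x_2$.

\textbf{Example 5 (sublinearity in Theorem~\ref{thm:par}).} Let $n_2'$ and $n_3'$ be centered Gaussian with variances $1/2$ and $3/4$. Put $r_k=J(u)/\sqrt2+n_k'$ and
\[
x_1=n_1,\qquad x_2=\tanh x_1+r_2,\qquad x_3=\tfrac12\tanh x_1+\big(\tanh x_2-\tfrac12x_2\big)+r_3 .
\]
The hidden effects have linear growth, and $x_1\to x_3$ is an edge. However, $x_3=\tanh x_2+(r_3-r_2/2)$, and the variables $r_2$ and $r_3-r_2/2$ are independent and standard normal. The chain $x_1\to x_2\to x_3$ without hidden variables therefore gives the same law.

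\textbf{Example 6 (the noise in Corollary~\ref{cor:rival}).} Let $x_1=\beta_1+n_1$ and $x_2=\lambda\tanh x_1+\beta_2+n_2$, with logistic noises and arbitrary parameters. Each partial derivative of the joint density $q$ is bounded in modulus by a constant times $q$. Hence $\tilde q=(1-b^2\partial_1^2)(1-b^2\partial_2^2)q$ is a probability density for small $b>0$. Taking Fourier transforms shows that $q$ is $\tilde q$ convolved with two independent Laplace noises of scale $b$. Any law on $\R^2$ is the law of $(h_1(u),h_2(u))$ for some Borel functions $h_1,h_2$. So, for every parameter value, pure confounding with Laplace noise reproduces $q$.

\section{CONCLUSIONS}\label{sec:concl}
A Gaussian component in the noise makes all ancestor relationships of a CAM with hidden variables generically identifiable from bivariate marginals. With Gaussian noise and sublinear hidden effects, the observed edges and mechanisms are identifiable without exceptions.

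Two questions remain. Example~5 rules out Theorem~\ref{thm:par} for hidden effects of linear growth, but we do not know whether a generic version holds for such effects or for faster-growing ones. Also, our results concern identifiability and consistency, and we report no experiments. A violation of Eq.~(\ref{eq:env}) can be very small, and Step~3 uses extreme tails, so useful sample-size bounds will need quantitative assumptions.

\appendix

\section{RELATED WORKS}\label{app:related}
The residual approach of \citet{maeda} was extended to non-separable observed parents by \citet{ashman} and to multiple variable sets by \citet{suzuki}. \citet{montagna} identify unconfounded direct effects through the score function. \citet{schultheiss} study which parts of an additive noise model remain causally well specified. \citet{zou} use heteroscedasticity to handle hidden confounding. For linear non-Gaussian models, \citet{saleh} identify ancestor relationships with general hidden variables; Theorem~\ref{thm:anc} is a nonlinear counterpart. See \citet{ni} for a recent survey.

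Several of our tools have precedents. Gaussian components belong to the classical theory of decompositions of distributions \citep{linnik}. Removing one leaf at a time is standard \citep{peters}, and \citet{rolland} recognize leaves from second derivatives of the log-density. Lemma~\ref{lem:tail} is an instance of identification at infinity, close in spirit to \citet{dm}, who let the outcome tend to infinity in selection models. Lemma~\ref{lem:cross} below is a quantitative form of the Bernstein--Siciak theorem on separately analytic functions \citep{siciak}. We prove it because we need its constants to be uniform.

\section{PROOFS}\label{app:proofs}

\subsection{Classical results used}
\begin{itemize}
\item[(F1)] Let $K\subseteq[-R,R]^d$ have positive measure. There is $C=C(K,R)$ such that every polynomial $Q$ on $\CC^d$ of degree at most $m$ satisfies
\[
\sup_{\omega\in\CC^d,\,|\omega|\le R}|Q(\omega)|\le C^m\sup_K|Q|.
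\]
Indeed, the Remez inequality of \citet{bg} bounds $\sup_{[-R,R]^d}|Q|$ by $(4d(2R)^d/\operatorname{vol}K)^m\sup_K|Q|$. One then applies Bernstein's inequality $\sup_{|z|\le R}|P|\le3^m\sup_{[-R,R]}|P|$ in each variable.
\item[(F2)] Let $f$ be meromorphic on $\CC$ and finite at $0$. Its Nevanlinna characteristic is
\[
T(r)=\frac1{2\pi}\int_0^{2\pi}\log^+|f(re^{\ii a})|\,da+\sum_{|b|<r}\log\frac r{|b|},
\]
where the sum runs over poles with multiplicity. As $r\to\infty$, $T(r)=d\log r+O(1)$ if $f$ is rational of degree $d$, and $T(r)/\log r\to\infty$ if $f$ is not rational \citep{hayman}.
\item[(F3)] If an entire function is bounded on $\R$ and is $O(e^{\tau|\zeta|})$ on $\CC$, then its distributional Fourier transform is supported in $[-\tau,\tau]$. This is the Phragm\'en--Lindel\"of principle followed by the Paley--Wiener theorem \citep[Ch.~7]{rudin}.
\item[(F4)] If $\rho\in L^1(\R^d)$ has a Fourier transform without zeros, $h$ is bounded and measurable, and $h*\rho=0$, then $h=0$ almost everywhere. This is Wiener's Tauberian theorem \citep[Ch.~9]{rudin}.
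\end{itemize}

\subsection{Two lemmas on entire functions}
The first lemma spreads analyticity from a set of parameters of positive measure to all parameters.

\begin{lemma}\label{lem:cross}
Let $K\subset\R^d$ be compact with positive measure, and let $A\ge1$. Suppose that $\Phi:\R\times\CC^d\to\CC$ is continuous and satisfies the following.
\begin{enumerate}
\item[(i)] $\Phi(z,\cdot)$ is entire for each $z\in\R$, and $|\Phi(z,\omega)|\le Ae^{A|\omega|^2}$ for $z\in[-1,1]$.
\item[(ii)] For each $\omega\in K$, $\Phi(\cdot,\omega)$ extends to an entire function bounded by $Ae^{A|z|^2}$.
\end{enumerate}
Then $\Phi$ extends to an entire function on $\CC^{1+d}$. For every $R$ there is $B$, depending only on $A,K,R$, such that $|\Phi(z,\omega)|\le Be^{B|z|^2}$ for $z\in\CC$ and $|\omega|\le R$.
\end{lemma}

\begin{proof}
We may enlarge $R$ so that $K$ lies in the ball of radius $R$. The constants $C_1,C_2$ below depend only on $A,K,R$. Consider the Chebyshev coefficients
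\[
a_m(\omega)=\frac1{2\pi}\int_0^{2\pi}\Phi(\cos b,\omega)e^{-\ii mb}\,db .
\]
By (i), they are entire and bounded by $Ae^{A|\omega|^2}$. For $\omega\in K$, they are the Laurent coefficients of $\zeta\mapsto\Phi((\zeta+\zeta^{-1})/2,\omega)$. Cauchy's estimate on $|\zeta|=\sqrt m$ gives
\[
|a_m(\omega)|\le Ae^{Am}m^{-m/2}\qquad(\omega\in K,\ m\ge1).
\]
Let $Q_m$ be the Taylor polynomial of $a_m$ at $0$ of degree $m-1$. For complex $\omega$ with $|\omega|\le R$, Cauchy's estimate for $\zeta\mapsto a_m(\zeta\omega)$ on $|\zeta|=2\sqrt m$ gives
\[
|a_m(\omega)-Q_m(\omega)|\le Ae^{4AR^2m}\sum_{l\ge m}(2\sqrt m)^{-l}\le Ae^{4AR^2m}m^{-m/2}.
\]
Hence $|Q_m|\le C_1^mm^{-m/2}$ on $K$. By (F1) and the last display, $|a_m(\omega)|\le C_2^mm^{-m/2}$ for all complex $|\omega|\le R$.

The Chebyshev polynomials satisfy $|\mathsf T_m(z)|\le(2|z|+1)^m$, and $y^mm^{-m/2}\le2^{-m}e^{y^2}$ for $y\ge0$. Therefore
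\[
\tilde\Phi(z,\omega)=a_0(\omega)+2\sum_{m\ge1}a_m(\omega)\mathsf T_m(z)
\]
converges locally uniformly and obeys the required bound. Since $R$ can be arbitrarily large, $\tilde\Phi$ is entire.

By uniqueness of Fourier coefficients, $\tilde\Phi=\Phi$ on $[-1,1]\times\CC^d$. By (ii) and the identity theorem, they agree on $\R\times K$. For fixed real $z$, both are entire in $\omega$, and they agree on a subset of $\R^d$ of positive measure. So they agree on $\R\times\CC^d$.
\end{proof}

The second lemma is the only place in the proof of Theorem~\ref{thm:anc} where nonlinearity is used.

\begin{lemma}\label{lem:jensen}
Let $f$ be meromorphic on $\CC$, finite and real on $\R$, and not affine. For each $B\ge1$ there is $\tau=\tau(f,B)$ with the following property. If $m\ge1$, and $\psi$ and $f^m\psi$ are both entire and bounded by $Be^{B|z|^2}$, then $m!\,|\psi(0)|\le B\tau^m$.
\end{lemma}

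\begin{proof}
The finite poles of $f$ are nonreal and come in conjugate pairs. If $f$ were rational of degree at most one, it would thus have no finite pole and would be affine. By (F2), there is $C$ with $T(r)\ge2\log r-C$ for all $r\ge1$.

We may assume that $\psi(0)\ne0$. A pole of $f$ of order $l$ is a zero of $\psi$ of order at least $ml$. Also, $|\psi|\max(1,|f|)^m\le Be^{Br^2}$ on $|z|=r$, away from the poles. Jensen's formula now gives
\[
\log|\psi(0)|\le\log B+Br^2-mT(r).
\]
Taking $r=\sqrt m$ yields $|\psi(0)|\le Be^{(B+C)m}m^{-m}$. Since $m!\le m^m$, we can take $\tau=e^{B+C}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anc}}
Lemma~\ref{lem:easy} gives (a)$\Rightarrow$(b), and factoring the characteristic function gives (b)$\Rightarrow$(c).

For the converse, fix an ancestor $x_j$ of $x_i$ and a number $c>0$. By dominated convergence, $\varphi_{ji}(s,t)$ is continuous in the parameters. So the set $\mathcal B$ of parameters satisfying Eq.~(\ref{eq:env}) is closed. It suffices to show that $\mathcal B$ is null, since we can then take a union over pairs and over $c=1,1/2,1/3,\dots$.

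Choose a directed path $j\to k=l_0\to l_1\to\cdots\to l_r=i$, where $r=0$ is allowed. Put $f=f_{kj}$ and $W=V\setminus\{j\}$. For $z\in\R$ and $w\in\R^W$, let $Y_l(z,w)$ be the value of $v_l$ computed from Eq.~(\ref{eq:model}) after three changes: set $x_j=z$, replace $\beta_l+n_l$ by $w_l$ for all $l\in W$, and omit the single term $\lambda_{kj}f(x_j)$. These functions are continuous. Let $\eta(w)$ be the right side of the equation of $x_j$ without $n_j$, evaluated at these values. By acyclicity, $\eta$ depends on neither $z$ nor $w_k$. In the original model,
\begin{equation}\label{eq:rep}
x_j=\eta(\beta_W+n_W)+n_j,\qquad x_i=Y_i\big(x_j,\ \beta_W+n_W+\lambda_{kj}f(x_j)\ee_k\big).
\end{equation}
Write $y_l(w)=Y_l(0,w)$. We first show that $y_i$ generically depends on $w_k$, and then that a positive measure of bad parameters would force the opposite.

\paragraph{Step 1: $y_i$ depends on $w_k$ for almost all gains.}
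Only the gains other than $\lambda_{kj}$ enter $y_l$. Let $\mathcal Z_a$ be the closed set of these gains for which $y_{l_a}$ is constant on every line parallel to $\ee_k$. Clearly $\mathcal Z_0$ is empty.

Put $l=l_a$ and $l'=l_{a+1}$, and take gains outside $\mathcal Z_a$. For some $w$, the continuous function $b\mapsto y_l(w+b\ee_k)-y_l(w)$ is not identically zero. Its range then contains a nondegenerate interval $D$ with $0\in D$. Adding a number to $w_l$ adds that number to both terms of this difference. If $f_{l'l}\circ y_l$ did not depend on $w_k$, we would therefore have $f_{l'l}(y+d)=f_{l'l}(y)$ for all $y\in\R$ and $d\in D$. This would make $f_{l'l}$ constant. So $f_{l'l}\circ y_l$ depends on $w_k$.

Now $y_{l'}$ is $\lambda_{l'l}f_{l'l}(y_l)$ plus other terms, and neither $y_l$ nor those terms involve $\lambda_{l'l}$. With the other gains fixed, at most one value of $\lambda_{l'l}$ removes the dependence on $w_k$. By Fubini's theorem, $\mathcal Z_{a+1}\setminus\mathcal Z_a$ is null. By induction, $\mathcal Z_r$ is null.

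Fix gains outside $\mathcal Z_r$, and fix $\beta_j$. The remaining parameters are $\omega=(\lambda,\beta)$, where from now on $\lambda=\lambda_{kj}$ and $\beta=\beta_W$. By Fubini's theorem, it is enough to show that the corresponding section of $\mathcal B$ is null. Suppose instead that it contains a compact set $K$ of positive measure.

\paragraph{Step 2: analytic continuation.}
Let $\rho_l$ be the density of $n_l$, which is positive, bounded and continuous. Put $\rho(w)=\prod_{l\in W}\rho_l(w_l)$. For a bounded measurable $g$ on $\R^W$, define
\[
(\mathcal Sg)(\theta)=\int g(w)\rho(w-\theta)\,dw .
\]
This is the convolution of the bounded function $\E g(\cdot+\epsilon_W)$ with a Gaussian density. It therefore extends to an entire function on $\CC^W$, with
\begin{equation}\label{eq:smooth}
|\mathcal Sg(\theta)|\le\sup|g|\,\exp\Big(\sum_{l\in W}\frac{(\operatorname{Im}\theta_l)^2}{2\sigma_l^2}\Big).
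\end{equation}
For real $t$ and $z$, set
\[
g_{t,z}(w)=e^{\ii tY_i(z,w)}\rho_j(z-\eta(w)),\qquad
\Phi_t(z,\omega)=(\mathcal Sg_{t,z})\big(\beta+\lambda f(z)\ee_k\big).
\]
The function $\Phi_t$ is continuous by dominated convergence. Since $f$ is bounded on $[-1,1]$, Eq.~(\ref{eq:smooth}) gives condition (i) of Lemma~\ref{lem:cross}, with a constant independent of $t$.

For real $\omega$, use Eq.~(\ref{eq:rep}) and change variables from $(n_j,n_W)$ to $z=x_j$ and $w=\beta+n_W+\lambda f(z)\ee_k$. Since $\eta$ does not involve $w_k$, we get
\[
\varphi_{ji}(s,t)=\int e^{\ii sz}\Phi_t(z,\omega)\,dz .
\]
Here $|\Phi_t(\cdot,\omega)|$ is bounded by $\Phi_0(\cdot,\omega)$, the density of $x_j$. For $\omega\in K$, Fourier inversion and Eq.~(\ref{eq:env}) extend $\Phi_t(\cdot,\omega)$ to an entire function bounded by
\[
\frac1{2\pi}\int e^{-cs^2+s\operatorname{Im}z}\,ds\le(4\pi c)^{-1/2}e^{|z|^2/(4c)} .
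\]
This is condition (ii), again uniformly in $t$. By Lemma~\ref{lem:cross}, each $\Phi_t$ is entire in $(z,\omega)$, and there is $B\ge1$ such that
\begin{equation}\label{eq:unif}
|\Phi_t(z,\omega)|\le Be^{B|z|^2}\qquad(t\in\R,\ z\in\CC,\ |\omega|\le2).
\end{equation}

\paragraph{Step 3: comparing the gain with the intercept.}
For $t\in\R$ and real $\beta$ with $|\beta|<1$, define
\[
\psi_m(z)=\frac1{m!}\,\partial_{\beta_k}^m\Phi_t(z,(0,\beta)),\qquad
\chi_m(z)=\frac1{m!}\,\partial_{\lambda}^m\Phi_t(z,(0,\beta)).
\]
Both are entire. By Eq.~(\ref{eq:unif}) and Cauchy's estimate with radius one, both are bounded by $Be^{B|z|^2}$. The definition of $\Phi_t$ and the chain rule give
\begin{equation}\label{eq:power}
\chi_m(z)=f(z)^m\psi_m(z)\qquad(z\in\R).
\end{equation}
Write $g_t=g_{t,0}$. We claim that there is $\tau>0$, independent of $t$ and $\beta$, such that
\begin{equation}\label{eq:type}
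|\partial_k^m(\mathcal Sg_t)(\beta)|=m!\,|\psi_m(0)|\le B\tau^m\qquad(m\ge0).
\end{equation}
The case $m=0$ follows from Eq.~(\ref{eq:unif}). If $\psi_1\equiv0$ for all $t$ and all such $\beta$, differentiation in $\beta_k$ shows that every $\psi_m$ with $m\ge1$ vanishes, and the claim holds.

Otherwise, take one $(t,\beta)$ with $\psi_1\not\equiv0$. The meromorphic function $\chi_1/\psi_1$ agrees with $f$ on $\R$ outside a discrete set. Since $f$ is continuous, this function has no real pole and equals $f$ on all of $\R$. With this extension of $f$, Eq.~(\ref{eq:power}) holds on $\CC$ for all $t$, $\beta$ and $m$. As $x_j$ is observed, $f$ is not affine, and Lemma~\ref{lem:jensen} gives Eq.~(\ref{eq:type}).

\paragraph{Step 4: removing the noise.}
By Eq.~(\ref{eq:type}), the entire function $\zeta\mapsto\mathcal Sg_t(\beta+\zeta\ee_k)$ is bounded by $Be^{\tau|\zeta|}$. By Eq.~(\ref{eq:smooth}), it is bounded on $\R$. Fix a Schwartz function $\kappa$ whose Fourier transform equals one on a neighborhood of $[-\tau,\tau]$. By (F3), convolution with $\kappa$ leaves this function unchanged on $\R$. Hence the bounded continuous function
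\[
h_t(w)=g_t(w)-\int\kappa(b)\,g_t(w-b\ee_k)\,db
\]
satisfies $\mathcal Sh_t(\beta)=0$ for all real $|\beta|<1$. Since $\mathcal Sh_t$ is entire, it vanishes identically. By Assumption~\ref{as:noise}, the Fourier transform of $\rho$ has no zero, so (F4) gives $h_t=0$.

It follows that $g_t$ is Lipschitz in $w_k$ with constant $L=\|\kappa'\|_1\sup\rho_j$, which is independent of $t$. As $\eta$ does not involve $w_k$, this says that
\[
\big|e^{\ii ty_i(w+b\ee_k)}-e^{\ii ty_i(w)}\big|\le\frac{L|b|}{\rho_j(-\eta(w))}\qquad\text{for all }t,w,b.
\]
For small $|b|$, the right side is less than $2$. If $y_i(w+b\ee_k)\ne y_i(w)$, some $t$ makes the left side equal to $2$. So $y_i$ is locally constant, and hence constant, on every line parallel to $\ee_k$. This contradicts the choice of gains in Step~1.

The additional functions allowed in Remark~\ref{rem:anm} enter only the definitions of $Y_l$ and $\eta$ and the ``other terms'' in Step~1, so the proof covers them as well. \qed

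\subsection{Proof of Lemma~\ref{lem:tail}}
Put $H=V\setminus S$. For $k\in V$ and $x\in\R^S$, let
\[
F_k(x)=\beta_k+\sum_{l\in\pa(k)\cap S}\lambda_{kl}f_{kl}(x_l).
\]
Given $x$ and noise values $\nu\in\R^H$, compute the variables in $H$ recursively from Eq.~(\ref{eq:model}). For $l\in S$, let $h_l(x,\nu)$ be the total contribution of the parents in $H$ to the equation of $x_l$. The vector $h=(h_l)_{l\in S}$ depends on $(x,\nu)$ only through $F_H(x)+\nu$.

Since $S$ is closed, every edge from $H$ into $S$ starts in $U$. In case (ii) of Assumption~\ref{as:sub}, the variable at the tail of that edge is $O(1+|x|+|\nu|)$. Hence, for every $\varepsilon>0$,
\begin{equation}\label{eq:sub}
|h(x,\nu)|\le\varepsilon(|x|+|\nu|)+C_\varepsilon .
\end{equation}
Conditioning on $n_H=\nu$ and factoring in a topological order gives
\begin{equation}\label{eq:dens}
q_S(x)\propto\int\exp\Big(-\sum_{k\in H}\frac{\nu_k^2}{2\sigma_k^2}-\sum_{l\in S}\frac{(x_l-F_l(x)-h_l(x,\nu))^2}{2\sigma_l^2}\Big)d\nu .
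\end{equation}
This density is positive, and it is continuous by dominated convergence. Because $x_i$ has no child in $S$, the functions $F_l$ with $l\in S$ do not involve $x_i$. If $H$ is empty, both limits are immediate, so assume that it is not.

Let $-E_t(\nu)$ be the exponent in Eq.~(\ref{eq:dens}) at $x=(t,0)$. Expanding the squares and using Eq.~(\ref{eq:sub}), we get, for every $\varepsilon>0$,
\[
\Big|E_t(\nu)-\frac{t^2}{2\sigma_i^2}-\sum_{k\in H}\frac{\nu_k^2}{2\sigma_k^2}\Big|\le\varepsilon(t^2+|\nu|^2)+C_\varepsilon .
\]
Here and below, constants may change from line to line but do not depend on $t$ or $\nu$. Put $b=\min_{k\in H}1/(4\sigma_k^2)$. For $\varepsilon\le b$, integration gives
\[
\Big|\log q_S(t,0)+\frac{t^2}{2\sigma_i^2}\Big|\le\varepsilon t^2+C_\varepsilon,
\]
which proves Eq.~(\ref{eq:var}). It also shows that the probability density $\pi_t\propto e^{-E_t}$ satisfies
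\begin{equation}\label{eq:post}
\pi_t(\nu)\le C_\varepsilon\exp(2\varepsilon t^2-b|\nu|^2).
\end{equation}

Now fix $y$, and let $\Delta$ be the right side of Eq.~(\ref{eq:mech}). By additivity, $\delta=F_H(t,y)-F_H(t,0)$ does not depend on $t$. Moreover, $h((t,y),\nu-\delta)=h((t,0),\nu)$. Substitute $\nu-\delta$ for $\nu$ in the integral for $q_S(t,y)$ and expand the squares. This gives
\[
\frac{q_S(t,y)}{q_S(t,0)}=e^{t\Delta/\sigma_i^2}\int e^{D_t(\nu)}\pi_t(\nu)\,d\nu,
\qquad |D_t(\nu)|\le C\big(1+|\nu|+|h((t,0),\nu)|\big).
\]
Let $0<\gamma\le1$. By Eq.~(\ref{eq:sub}), $|D_t(\nu)|\le\gamma|t|+C'|\nu|+C_\gamma$, with $C'$ independent of $\gamma$. Taking $\varepsilon=b\gamma^2/4$ in Eq.~(\ref{eq:post}) gives $\pi_t(\nu)\le C_\gamma e^{-b|\nu|^2/2}$ whenever $|\nu|>\gamma|t|$. Splitting the integral at $|\nu|=\gamma|t|$, we obtain
\[
\int e^{|D_t|}\pi_t\le C_\gamma e^{(C'+1)\gamma|t|}.
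\]
By the Cauchy--Schwarz inequality, $\int e^{D_t}\pi_t$ lies between $\int e^{|D_t|}\pi_t$ and its reciprocal. Since $\gamma$ is arbitrary, $\log\int e^{D_t}\pi_t=o(|t|)$. This proves Eq.~(\ref{eq:mech}). \qed

\subsection{Proof of Lemma~\ref{lem:child}}
Suppose that $x_j$ is detachable in $S$ and has a child $x_i\in S$. Fix a topological order of $G$, and delete from $S$ all variables after $x_i$. The smaller set is still closed, and $x_j$ is still detachable in it. So we may assume that $x_i$ has no child in $S$.

Let $x_S$ have the law of $\tilde x+\xi\ee_j$ with $\operatorname{Var}\xi=\sigma^2$. For a ball $D$ in the coordinates other than $j$,
\[
e^{z^2/(2\sigma^2)}\int_Dq_S(x_j=z,x_{-j})\,dx_{-j}
=\frac1{\sqrt{2\pi}\sigma}\,\E\Big[e^{z\tilde x_j/\sigma^2-\tilde x_j^2/(2\sigma^2)}\mathbf 1\{\tilde x_{-j}\in D\}\Big].
\]
This holds for almost every $z$, and hence for every $z$ by continuity. The right side is log-convex in $z$ by H\"older's inequality. Divide by the volume of $D$ and shrink $D$ to a point. It follows that $\log q_S+x_j^2/(2\sigma^2)$ is convex in $x_j$ for all values of the other coordinates.

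In the notation of Lemma~\ref{lem:tail}, the function
\[
z\mapsto\frac{\sigma_i^2}{|t|}\Big(\log\frac{q_S(t,z\ee_j)}{q_S(t,0)}+\frac{z^2}{2\sigma^2}\Big)
\]
is therefore convex for every $t\ne0$. By Eq.~(\ref{eq:mech}), it converges pointwise to $\pm\lambda_{ij}(f_{ij}(z)-f_{ij}(0))$ as $t\to\pm\infty$. Both limits are convex, so $f_{ij}$ is affine. This contradicts Assumption~\ref{as:mech}. \qed

\subsection{Proof of Theorem~\ref{thm:par}}
Start with the closed set $S=X$. The last member of $S$ in a topological order is detachable in $S$ by Lemma~\ref{lem:easy}, so a detachable variable exists. Choose any such variable $x_i$. By Lemma~\ref{lem:child}, it has no child in $S$.

Lemma~\ref{lem:tail} then determines $\sigma_i^2$ and, on taking $y=z\ee_j$, each function $\lambda_{ij}(f_{ij}-f_{ij}(0))$. The limit in Eq.~(\ref{eq:mech}) depends on $y_j$ exactly when $x_j$ is a parent of $x_i$. The set $S\setminus\{x_i\}$ is again closed, so we can repeat the argument. Every choice and every limit depends only on the law of $X$. The same run is therefore valid for both models. \qed

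\subsection{Proof of Theorem~\ref{thm:search}}
Steps~1 and~2 make $p(p-1)$ queries each. Step~3 has at most $p$ rounds, each with $O(p)$ queries about detachability or about the limits.

(i) Say that $(M,N)$ \emph{succeeds} if $x_i-G_1(M)$ and $x_j-G_2(N)$ are independent for some additive $G_1,G_2$. Here $M\subseteq X\setminus\{x_i\}$ and $N\subseteq X\setminus\{x_j\}$. Under their first two assumptions, Lemmas~1--3 of \citet{pham} give the following.
\begin{itemize}
\item For a visible edge $x_j\to x_i$, some $(M,N)$ with $x_i\notin N$ succeeds, and none with $x_j\notin M$ does.
\item For a visible non-edge, some $(M,N)$ with $x_j\notin M$ and $x_i\notin N$ succeeds.
\item For an invisible pair, no $(M,N)$ succeeds.
\end{itemize}
Enlarging $M$ or $N$ preserves success, because the new components can be zero. So $I(i,j)$ holds exactly when some $(M,N)$ with $x_i\notin N$ succeeds, and $I(j,i)$ holds exactly when some $(M,N)$ with $x_j\notin M$ succeeds. The cases above therefore give precisely the patterns used in Step~1. Their third assumption says that one test decides each $I(i,j)$ correctly.

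(ii) This is Theorem~\ref{thm:anc}.

(iii) Step~3 is the procedure in the proof of Theorem~\ref{thm:par}.

(iv) Hoeffding's inequality for the real and imaginary parts gives
\[
\Pr\big(|\hat\varphi_{ji}(s,t)-\varphi_{ji}(s,t)|>\delta_N\big)\le4e^{-N\delta_N^2/4}=\frac{\alpha}{p^2N}.
\]
With probability at least $1-\alpha$, all errors at the first $N$ frequencies are thus at most $\delta_N$. On this event, Lemma~\ref{lem:easy} shows that no non-ancestor is reported. For $\alpha=N^{-2}$, the Borel--Cantelli lemma shows that, almost surely, the event holds for all large $N$.

In a generic model, each ancestor pair violates Eq.~(\ref{eq:env}) with $c=\sigma_0^2/2$. By continuity, it does so at some $(s_m,t_m)$, with a margin $\gamma>0$. On the event above, the pair is reported once $N\ge m$ and $2\delta_N<\gamma$. There are finitely many pairs and $\delta_N\to0$, which completes the proof. \qed

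\end{document}
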